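# Quantum transformer inference with tight, dimension-free query bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transformer inference is a natural target for quantum linear algebra. Guo et al. prepare the output of one layer, for $N$ tokens of dimension $d$, with $\widetilde O(\sqrt N\,d\log^2(1/\epsilon))$ queries to block-encoded inputs. Their attention scores are scaled down so far that the softmax is nearly uniform. We show that the query complexity of their problem is $\Theta(\sqrt N\log(1/\epsilon))$, with no dependence on $d$ and no hidden logarithms. We then remove the restriction on the scores. At any inverse temperature $\beta\ge1$, one layer takes $\widetilde O(\beta N^{3/4})$ queries in every dimension, which is optimal up to logarithms once $\beta\ge100\ln N$. For bounded $\beta$, a transformer with $L$ layers takes $2^{\Theta(L)}\sqrt N\log(1/\epsilon)$ queries.

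## I. Introduction

A transformer [1] alternates self-attention, layer normalization and feed-forward networks. Its inference cost grows with both the sequence length $N$ and the embedding dimension $d$. Guo et al. [2] gave a quantum subroutine for each block and combined them into a single-layer algorithm with $\widetilde O(\sqrt N d\log^2(1/\epsilon))$ queries. For $L$ layers they measure every token after every layer, at cost $\widetilde O(LN^{3/2}d)$, and they ask whether this can be improved.

Several later works bear on their theorem. Rossi and Sarkar [3] corrected the element-wise transforms used in the attention block and reduced their ancilla count. Rattew et al. [4] implemented multilayer convolutional networks coherently, paying logarithmic factors in the dimension and precision for each layer. Ref. [5] observed that the score scaling of Ref. [2] puts every attention weight within a constant factor of $1/N$, so that classical uniform sampling approximates the layer. We know of no earlier tight bound for a full layer in the block-encoding model.

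In this work, we determine the complexity of the problem of Ref. [2] up to a constant factor. We also treat sharp attention, where a single token can receive almost all of the weight and classical sampling fails. There the exponent of $N$ is $3/4$, however large $d$ is.

## II. Results

The input is a sequence $S\in\mathbb R^{N\times d}$ and weight matrices, all given as block encodings. As in Ref. [2], the encoding factor is $\alpha_s=O(\sqrt N)$ for $S$ and $O(1)$ for the weights, and the denominators in layer normalization are $\Omega(1)$. Attention is $\mathrm{softmax}(\beta QK^\top)V$. The goal is to prepare, up to error $\epsilon$, the state

$$\sum_{k=1}^d \mathrm{Transformer}(S,j)_k\,|k\rangle. \tag{1}$$

Ref. [2] fixes $\beta=(\alpha_s\alpha_w)^{-2}$, where $\alpha_w$ is the encoding factor of the attention weights.

**Theorem 1 (Quantum transformer, informal).** *Under the assumptions of Ref. [2], the state (1) can be prepared with $O(\sqrt N\log(1/\epsilon))$ queries. This is optimal up to a constant factor for every $d\ge4$.*

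The next two results also assume that tokens have bounded norm, a property observed numerically in Ref. [2].

**Theorem 2 (Any temperature, informal).** *For every $\beta\ge1$, the state (1) can be prepared with $\beta N^{3/4}\,\mathrm{polylog}(N\beta/\epsilon)$ queries. For $\beta\ge100\ln N$ and $d\ge4$, constant error already requires $\Omega(\beta N^{3/4}/\log^3N)$ queries.*

**Theorem 3 (Multilayer transformer, informal).** *For $\beta=O(1)$, the output state of $L$ layers can be prepared with $2^{O(L)}\sqrt N\log(1/\epsilon)$ queries, and $\Omega(2^L\sqrt N\log(1/\epsilon))$ queries are necessary.*

Formal statements and proofs are in the Supplementary Material (SM).

### A. Quantum linear algebra

Nesting polynomial approximations multiplies their precision overheads. We instead compose the whole network as a *transducer*, a notion due to Belovs, Jeffery and Yolcu [6], and convert it to a circuit at the end. High-precision conversions were developed by Chen et al. [7] and An et al. [8]. Low [9] gives a calculus of transfer functions with cascades, feedback and Cayley transforms. Lemmas 1–3 are versions of these ideas, proved in the form we need.

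The main new subroutine searches among inner products $\langle k_i,q\rangle$ when both the keys $k_i$ and the vector $q$ are unknown. If both have encoding factor $\alpha$, it resolves a gap $\delta$ with $\widetilde O(\alpha N^{1/4}/\delta)$ queries (Theorem 6). Multiplying the two encodings would give a factor $\alpha^2$, and learning $q$ would cost a power of $d$. The subroutine avoids both.

### B. Quantum transformer architecture

Layer normalization is a known projection followed by division by a norm. Treating it this way removes the two factors of $\sqrt d$ in Ref. [2]. For several layers, we encode all tokens in one block-diagonal matrix with a constant encoding factor. For sharp attention, we use the search subroutine to sample the softmax distribution, and average the values coherently.

### C. Runtime and speedup

| Setting | Ref. [2] | This work |
|---|---|---|
| One layer, $\beta=(\alpha_s\alpha_w)^{-2}$ | $\widetilde O(\sqrt N d\log^2(1/\epsilon))$ | $\Theta(\sqrt N\log(1/\epsilon))$ |
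| One layer, $\beta\ge100\ln N$ | not covered | $\widetilde\Theta(\beta N^{3/4})$ |
| $L$ layers, bounded scores | $\widetilde O(LN^{3/2}d)$ | $2^{\Theta(L)}\sqrt N\log(1/\epsilon)$ |

Our error is measured in Euclidean norm, which is stronger than the entrywise error of Ref. [2]. Their multilayer count uses a constant readout precision in each layer, whereas ours bounds the error of the final output. It therefore does not contradict our exponential lower bound.

For $\beta\ge100\ln N$, classical algorithms need $\Omega(N)$ queries even with sample and query access (Remark 2). The algorithm of Theorem 2 is sublinear in $N$ for all polylogarithmic $\beta$.

## III. Discussion

In this model the embedding dimension does not affect the query complexity, while the temperature changes the exponent of $N$. Like the main theorem of Ref. [2], our theorems count queries, concern one attention head, and normalize layer outputs to unit length. We claim no bound on the number of other gates or ancillas. Tight bounds remain open for $1\ll\beta\ll\log N$ and for several layers of sharp attention.

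## IV. Methods

### A. Proof sketch of the search subroutine

Let $x=Kq$. We prepare a superposition of sparse, randomly signed vectors $w$ with phases $e^{i\langle w,x\rangle}$, as in gradient and multivariate mean estimation [10, 11]. The signs keep $K^\top w$ short, so $K^\top w$ and $q$ can be amplified separately and their costs add.

We then test this state against linear constraints. An auxiliary variable makes the constraints linear in $K$ and in $q$, with no product of the two. The state nearly satisfies them if no key is marked, and no state does if some key is marked. When $w$ has density $\rho$, preparation costs about $\alpha\sqrt{N\rho}/\delta$ and the test about $\alpha/(\delta\sqrt\rho)$. Balancing the two is analogous to the choice of database size in distinctness algorithms [12].

### B. Lower bounds

The precision bound uses the polynomial method [13]. The $N^{3/4}$ bound hides one score whose low moments match those of the others. It combines a hybrid argument [14] with a recursion of the kind used for multicollisions [15]. Related arguments appear in Refs. [16, 17].

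---

# Supplementary Material

## A. Preliminary

### 1. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, and regard vectors as one-column matrices. An object is *known* if it does not depend on the input. A *query* is a controlled use of an input unitary or its inverse. Query counts are worst case, and $0<\epsilon\le1/2$. The notation $\widetilde O$ never hides a dependence on $d$.

### 2. Quantum procedures

Call a real polynomial *bounded* if it is even or odd and has modulus at most 1 on $[-1,1]$. We use three facts from Ref. [18].

**(F1)** If $A$ is a block of a unitary $V$ and $P$ is bounded of degree $n$, then the singular value transform $P(A)$ is a block of a circuit with $O(n)$ uses of $V$ and $V^\dagger$ (Corollary 18).

**(F2)** Let $0<t\le1$. There is a bounded odd $P$ of degree $O(1/t)$ with $P\ge1/2$ on $[t,1]$. There is a bounded even $P$ of degree $O(t^{-1}\log(1/\epsilon))$ with $P\ge1/2$ on $[0,t/2]$ and $|P|\le\epsilon$ on $[t,1]$ (Lemmas 25 and 29).

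**(F3)** Suppose a block of $V$ is within $\epsilon$ of $A/\alpha$, where $A$ is an isometry and $\alpha=O(1)$ is known. Then $O(1)$ uses of $V$ and $V^\dagger$ implement $|0\rangle\psi\mapsto|0\rangle A\psi$ with error $O(\sqrt\epsilon)$ (Theorem 28).

## B. Problem formulations

Let $\Pi$ be the projector onto vectors of mean zero, and put $\mathrm{LN}(v)=\Pi v/\|\Pi v\|$, which is the convention of Ref. [2]. Let $\mathrm{GELU}(t)=t\Phi(t)$, where $\Phi$ is the standard normal distribution function.

Each position $i$ sees a known nonempty set $\mathcal N_i\subseteq[N]$. This covers both masked and unmasked attention. A layer maps tokens $(x_i)$ to $(x_i')$ by

$$\xi_{il}=\beta\,x_i^\top W_qW_k^\top x_l,\qquad p_{il}=\frac{e^{\xi_{il}}}{\sum_{l'\in\mathcal N_i}e^{\xi_{il'}}},\qquad g_i=\sum_{l\in\mathcal N_i}p_{il}W_v^\top x_l,$$

$$y_i=\mathrm{LN}(x_i+g_i),\qquad x_i'=\mathrm{LN}\big(y_i+M_2\,\mathrm{GELU}(M_1y_i)\big).$$

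The first layer acts on the rows $s_i$ of $S$. The unit vector $\mathrm{Transformer}(S,j)$ is token $j$ after the last layer.

**Definition 1 (Input assumption).** We are given block encodings of $S$, of each layer's $W_q,W_k,W_v$, and of each layer's $M_1,M_2$. Their factors are $\alpha_s,\alpha_w,\alpha_m\ge1$ respectively. Fix a constant $R\ge2$. An input is *regular* if all $\|s_i\|$, $\alpha_w$ and $\alpha_m$ are at most $R$, and every denominator in LN is at least $1/R$. Constants in statements about regular inputs may depend on $R$.

**Problem 1 (Quantum transformer).** Prepare a state within Euclidean distance $\epsilon$ of $|0\rangle\otimes\mathrm{Transformer}(S,j)$.

Our lower bounds hold even if a mixed output within trace distance $\epsilon$ is accepted.

**Remark 1 (Inexact inputs).** We assume exact encodings, with little loss. Suppose an encoding of $A$, where $\|A\|\le\alpha$, has error $\delta\alpha$. Double its factor with one ancilla, so that its block $X$ has norm at most $1/2$. By the cosine–sine decomposition, the unitary equals

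$$\begin{pmatrix}X&\sqrt{I-XX^\dagger}\\ \sqrt{I-X^\dagger X}&-X^\dagger\end{pmatrix}\oplus I$$

up to unitaries on the complement of the block. The power series of the square root shows that this matrix is Lipschitz in $X$ for $\|X\|\le1/2$. Replacing $X$ by $A/2\alpha$ thus gives an exact encoding at distance $O(\delta)$. A $T$-query algorithm therefore tolerates $\delta=O(\epsilon/T)$.

## C. Main results

### 1. Analytic encodings

Fix a set of *admissible* inputs. Let $U$ be the direct sum of the input unitaries, and put $\mathcal U=\left(\begin{smallmatrix}0&U^\dagger\\U&0\end{smallmatrix}\right)$. We count controlled calls to this Hermitian unitary. For $L$ layers, each call takes $O(L)$ queries.

A *transducer* is a known unitary $M$ on a finite-dimensional space $\mathcal H\oplus\mathcal L$, where $\mathcal L$ carries an action $\widehat{\mathcal U}=(\mathcal U\otimes I)\oplus I$. For $|z|<1$ and $\psi\in\mathcal H$, the equation

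$$M(\psi\oplus z\widehat{\mathcal U}v)=\psi'\oplus v \tag{2}$$

has a unique solution $(\psi',v)$. It satisfies $\psi'=V(z)\psi$, where

$$V(z)=M_{11}+zM_{12}\widehat{\mathcal U}(I-zM_{22}\widehat{\mathcal U})^{-1}M_{21}$$

is the *transfer function*. Taking norms in (2) gives $\|V(z)\|\le1$ for $|z|<1$.

**Definition 2.** An input-dependent unitary $V$ has *cost* $\tau\ge1$ if there is a transducer such that, for every admissible input, the rational function $V(z)$ satisfies

$$V(1)=V,\qquad \|V(z)\|\le2\quad\text{for }|z-1|\le1/\tau.$$

For an input-dependent matrix $A$, we write $A\in\mathcal E(\alpha,\tau)$ if the following holds. For every $\delta>0$ there are a unitary $V$ of cost $\tau$ and known isometries $E,F$ with $\|A-\alpha E^\dagger VF\|\le\delta$ on all admissible inputs.

The cost does not depend on $\delta$, so $\mathcal E(\alpha,\tau)$ is closed under uniform limits. The Schwarz lemma gives

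$$\|V(z)-V\|\le3\tau|z-1|\qquad\text{for }|z-1|\le1/\tau. \tag{3}$$

**Lemma 1 (Arithmetic).**

*(a) An input matrix with factor $\alpha$, or a known matrix of norm at most $\alpha$, lies in $\mathcal E(\alpha,1)$.*

*(b) Each class $\mathcal E(\alpha,\tau)$ is closed under adjoints and under tensoring with an identity.*

*(c) If $A_l\in\mathcal E(\alpha_l,\tau_l)$, then $\sum_lc_lA_l\in\mathcal E(\sum_l|c_l|\alpha_l,\max_l\tau_l)$ and $A_1A_2\in\mathcal E(\alpha_1\alpha_2,O(\tau_1+\tau_2))$.*

*(d) A block of a $T$-query circuit lies in $\mathcal E(1,O(T))$. If $A\in\mathcal E(\alpha,\tau)$ and $P$ is bounded of degree $n$, then $P(A/\alpha)\in\mathcal E(1,O(n\tau))$.*

*Proof.* A swap has transfer function $z\mathcal U$, and a known contraction has a known unitary dilation. This proves (a). The transducers $M^\dagger$ and $M\otimes I$ have transfer functions $V(\bar z)^\dagger$ and $V(z)\otimes I$, which proves (b). Direct sums of transducers take the maximum of the costs, and stacking the isometries with weights gives the linear combination.

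Applying transducers in sequence, with separate spaces $\mathcal L$, multiplies their transfer functions. By (3), the product has norm at most $\exp(3|z-1|\sum_l\tau_l)$, so it has cost $5\sum_l\tau_l$. For $A_1A_2$, place a unitary dilation of $F_1E_2^\dagger$ between $V_1$ and $V_2$. Part (d) follows from the same product bound and (F1). ∎

We identify a family $(A_i)$ of matrices with $\bigoplus_iA_i$. Adding an unused index is tensoring with an identity. Let $J|i\rangle=|i\rangle|i\rangle$. By Lemma 1, each of the following operations preserves $\alpha$ and multiplies $\tau$ by $O(1)$:

- Pass from a matrix $A$ to the family of its columns, $(I\otimes A)J$.
- Pass from a vector $v$ to $\mathrm{diag}(v)=J^\dagger(I\otimes v)$; compare Refs. [2, 19].
- Average a family over a known set. The average is $(u^\dagger\otimes I)(\bigoplus_lA_l)(u\otimes I)$, where $u$ is the uniform unit vector on that set.

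The same holds when the operation is carried out for every value of a further index.

**Lemma 2 (Conversion to a circuit).** *If $A\in\mathcal E(\alpha,\tau)$, then a circuit with $O(\tau\log(1/\epsilon))$ queries has a block within $\epsilon$ of $A/2\alpha$. If moreover $\alpha=O(1)$ and $A$ is an isometry on every admissible input, the same order of queries implements $A$ with error $\epsilon$.*

*Proof.* The second claim follows from the first and (F3). For the first, it suffices to treat a unitary $V$ of cost $\tau$. Write $V(z)=\sum_nV_nz^n$ and $\Sigma_n=V_0+\dots+V_n$.

Put $m=\lceil32\tau\rceil$ and $T=2\ell m$, with $\ell$ chosen below. Let $X=X_0+\dots+X_\ell$ have independent summands, where $X_0$ is uniform on $\{0,\dots,\ell m-1\}$ and the others are uniform on $\{1,\dots,m\}$. Then $X<T$.

Work on $(\mathbb C^T\otimes\mathcal H)\oplus\mathcal L$. For $t=0,\dots,T-1$, apply $\widehat{\mathcal U}$ to $\mathcal L$ and then $M$ to $(|t\rangle\otimes\mathcal H)\oplus\mathcal L$. On input $\sum_t|t\rangle\psi_t\oplus0$, slot $t$ ends with $\sum_{n\le t}V_n\psi_{t-n}$.

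Choose $\psi_t=\Pr[X=T-1-t]\,\psi$. The slots then sum to $\mathbb E[\Sigma_X]\psi$. Projecting the clock onto its uniform state therefore encodes $\mathbb E[\Sigma_X]$ with factor

$$\Big(T\sum_n\Pr[X=n]^2\Big)^{1/2}\le\Big(\frac T{\ell m}\Big)^{1/2}=\sqrt2.$$

We pad this factor to 2.

Let $\Gamma$ be the boundary of the union of the overlapping discs $|z|\le e^{-1/m}$ and $|z-1|\le16/m$. On that union, $V(z)$ is analytic with norm at most 2. Taking residues at 0 and 1 gives

$$V-\mathbb E[\Sigma_X]=\frac1{2\pi i}\oint_\Gamma\frac{V(z)}{z-1}\,\mathbb E[z^{-X-1}]\,dz.$$

On $\Gamma$ we have $|z|\ge e^{-1/m}$ and $m|z-1|\ge16$. Hence

$$|\mathbb E[z^{-X-1}]|\le e^\ell\left|\frac{1-z^{-m}}{m(z-1)}\right|^\ell\le\left(\frac{e(1+e)}{m|z-1|}\right)^\ell\le\Big(\frac23\Big)^\ell\frac{16}{m|z-1|}.$$

The small arc has length $O(1/m)$. On the large arc, $|z-1|=\Omega(\max(1/m,|\arg z|))$. Thus $\oint_\Gamma|dz|/(m|z-1|^2)=O(1)$, and the error is $O((2/3)^\ell)$. Take $\ell=O(\log(1/\epsilon))$. ∎

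### 2. Functions of encoded matrices

**Lemma 3 (Resolvent).** *Let $H\in\mathcal E(\alpha,\tau)$ be Hermitian, and let $H_0$ be a known Hermitian matrix of any norm. Suppose $\zeta\notin\mathbb R$ is always at distance at least $\Delta$ from the spectrum of $H_0+H$. Then*

$$(\zeta-H_0-H)^{-1}\in\mathcal E\big(1/|\mathrm{Im}\,\zeta|,\ O((1+\alpha/\Delta)\tau)\big).$$

*Proof.* By scaling and taking adjoints, assume $\alpha=1$ and $y=\mathrm{Im}\,\zeta>0$. Given an approximation $E^\dagger VF$ of $H$, replace $V$ by $\left(\begin{smallmatrix}0&V\\V^\dagger&0\end{smallmatrix}\right)$ and both isometries by $2^{-1/2}\binom EF$. This takes the Hermitian part of the block. An approximation error $\delta\le\Delta/2$ changes the resolvent by at most $2\delta/\Delta^2$. After halving $\Delta$, we may therefore assume that $H=E^\dagger VE$, where $V$ is a Hermitian unitary of cost $\tau$.

*A known unitary.* For arbitrary vectors $h,c$, set

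$$a=\frac{c+ih}2,\quad b=\frac{h+ic}2,\quad \psi=\frac{h+(H_0-\zeta)c}{2\sqrt y},\quad \psi'=\frac{h+(H_0-\bar\zeta)c}{2\sqrt y}.$$

Both $\|a\|^2-\|b\|^2$ and $\|\psi\|^2-\|\psi'\|^2$ equal $\mathrm{Im}(h^\dagger c)$. The map $(h,c)\mapsto(\psi,b)$ is invertible because $H_0-\zeta-i$ is. Hence

$$G\big(\psi\oplus(Eb+w_\perp)\big)=\psi'\oplus(Ea+iw_\perp),\qquad E^\dagger w_\perp=0,$$

defines a known unitary $G$.

*Feedback.* Let $M$ be the transducer of $V$. Consider the transducer $(G\oplus I)(I\oplus M)$ whose second space is $\mathcal H\oplus\mathcal L$, with action $I\oplus\widehat{\mathcal U}$. Writing $\widetilde V=zV(z)$, its equation (2) reduces to

$$G(\psi\oplus\widetilde Vu)=\psi'\oplus u.$$

Given $c$, put $u=(I-i\widetilde V)^{-1}Ec$ and $h=H(z)c$, where

$$H(z)=iI-2iE^\dagger(I-i\widetilde V)^{-1}E.$$

From $u-i\widetilde Vu=Ec$ we get $E^\dagger u=a$, $E^\dagger\widetilde Vu=b$ and $u_\perp=i(\widetilde Vu)_\perp$. So the equation holds, and the transfer function is

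$$C(z)=(H_0+H(z)-\bar\zeta)(H_0+H(z)-\zeta)^{-1}$$

wherever the inverse exists. Since $(I-iV)^{-1}=(I+iV)/2$, we have $H(1)=H$, and $C(1)$ is unitary.

*Cost.* Let $|z-1|\le\min(1,\Delta)/(30\tau)$. By (3), $\|\widetilde V-V\|\le7\tau|z-1|$. All singular values of $I-iV$ equal $\sqrt2$, so the resolvent identity gives

$$\|H(z)-H\|\le10\tau|z-1|\le\Delta/3.$$

Thus $Y=(H(z)-H)(H_0+H-\zeta)^{-1}$ has norm at most $1/3$. It follows that $C(z)=(C(1)+Y)(I+Y)^{-1}$ has norm at most 2. Finally,

$$(\zeta-H_0-H)^{-1}=\frac{I-C(1)}{2iy}.\qquad∎$$

**Lemma 4 (Nonlinear operations).**

*(a) Let $f$ be a fixed function, analytic near a fixed compact interval. If $H\in\mathcal E(\alpha,\tau)$ is Hermitian with spectrum in that interval, then $f(H)\in\mathcal E(O(1),O((1+\alpha)\tau))$.*

*(b) If $A\in\mathcal E(\alpha,\tau)$ and $\|A\|\le r$, then $A\in\mathcal E(O(r),O((1+\alpha/r)\tau))$.*

*(c) If a family of vectors $(v_i)$ lies in $\mathcal E(\alpha,\tau)$ and all $\|v_i\|\ge\varsigma$, then $(v_i/\|v_i\|)\in\mathcal E(O(1),O(\alpha\tau/\varsigma))$.*

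*(d) If $H\in\mathcal E(\alpha,\tau)$ is Hermitian and $\alpha\ge1$, then $\Phi(H)\in\mathcal E(O(\log2\alpha),O(\alpha\tau))$.*

*The constants in (b)–(d) are absolute.*

*Proof.* Let $\Gamma$ be a polygon that surrounds the spectrum at distance at least $\Delta$ and meets $\mathbb R$ twice. Let $g$ be analytic on and inside $\Gamma$, with $|g(\zeta)/\mathrm{Im}\,\zeta|$ bounded on $\Gamma$. Cauchy's integral for $g(H)$ is a uniform limit of Riemann sums with nonreal nodes. Lemmas 1(c) and 3 give

$$g(H)\in\mathcal E\left(\oint_\Gamma\frac{|g(\zeta)|}{|\mathrm{Im}\,\zeta|}|d\zeta|,\ O((1+\alpha/\Delta)\tau)\right). \tag{4}$$

(a) Take a fixed thin rectangle $\Gamma$ and a nonreal point $\zeta_0$ outside it. Choose $f_0(\zeta)=c_0+c_1/(\zeta_0-\zeta)$ to agree with $f$ at the two real points of $\Gamma$. Apply (4) to $f-f_0$, and Lemma 3 to $f_0$.

(b) Apply (a) with $f(t)=t$ to the Hermitian dilation of $A/r$.

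(c) Use Lemma 1(d) with the odd polynomial of (F2) for $t=\varsigma/\alpha$. This gives the family

$$w_i=P(\|v_i\|/\alpha)\,v_i/\|v_i\|$$

in $\mathcal E(1,O(\alpha\tau/\varsigma))$. The numbers $w_i^\dagger w_i$ lie in $[1/4,1]$. Apply (a) to them with $f(t)=t^{-1/2}$, and multiply by $w_i$.

(d) Let $\Gamma$ bound the region $\{u+iv:|u|\le2\alpha,\ |v|\le\max(1,|u|/2)\}$, so that we may take $\Delta=1$. Let $f_0$ be the affine function agreeing with $\Phi$ at $\pm2\alpha$. Its slope is at most $1/4\alpha$, so $f_0(H)\in\mathcal E(1,\tau)$. We have

$$|\Phi(u+iv)-\Phi(u)|\le|v|\,e^{(v^2-u^2)/2}.$$

Hence $g=\Phi-f_0$ is $O(1)$ on $\Gamma$, and $|g|/|v|=O(1/\alpha)$ on the vertical sides. These sides contribute $O(1)$ to the integral in (4). The other sides contribute $O(\log2\alpha)$. ∎

### 3. Residual connection, layer normalization and feed-forward network

**Lemma 5.** *Suppose that $(x_i+g_i)\in\mathcal E(\alpha,\tau)$, where $i$ ranges over any set of positions. Suppose the two LN denominators at these positions are at least $\varsigma$ and $\varsigma'$. Then, for an absolute constant $C$,*

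$$(x_i')\in\mathcal E\left(C,\ \frac{C\alpha\,\alpha_m^3\log(2\alpha_m)}{\varsigma\varsigma'}\,\tau\right).$$

*Proof.* Multiply by the known projector $\Pi$ and apply Lemma 4(c). This gives $(y_i)\in\mathcal E(O(1),\tau_1)$ with $\tau_1=O(\alpha\tau/\varsigma)$. Next,

$$\mathrm{GELU}(M_1y_i)=\Phi(\mathrm{diag}(M_1y_i))\,M_1y_i.$$

By Lemmas 1 and 4(d), the arguments of the second LN lie in $\mathcal E(O(\alpha_m^2\log2\alpha_m),O(\alpha_m\tau_1))$. Apply $\Pi$ and Lemma 4(c) again. ∎

### 4. Quantum single-layer transformer

The next theorem has the setting of the formal single-layer theorem of Ref. [2]. It does not assume regularity.

**Theorem 4.** *Let $L=1$ and $0\le\beta\le(\alpha_s\alpha_w)^{-2}$. Let $\varsigma,\varsigma'$ be known lower bounds on the two LN denominators at position $j$. Then Problem 1 can be solved with*

$$O\left(\alpha_s\Big(1+\frac{\alpha_w}{\sqrt{|\mathcal N_j|}}\Big)\frac{\alpha_m^3\log(2\alpha_m)}{\varsigma\varsigma'}\,\log\frac1\epsilon\right)$$

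*queries. The implied constant is absolute.*

*Proof.* The score vector $\beta SW_kW_q^\top S^\top e_j$ lies in $\mathcal E(1,O(1))$, and so does its diagonal matrix $X$. Let $u$ be the uniform unit vector on $\mathcal N_j$. The vector of attention weights is

$$p=\frac{e^Xu}{\sqrt{|\mathcal N_j|}\;u^\top e^Xu},\qquad\text{where } u^\top e^Xu\in[e^{-1},e].$$

Lemma 4(a), for $e^t$ and $1/t$, gives $p\in\mathcal E(O(|\mathcal N_j|^{-1/2}),O(1))$. Therefore

$$s_j+g_j=S^\top e_j+W_v^\top S^\top p\in\mathcal E\Big(O\big(\alpha_s(1+\alpha_w|\mathcal N_j|^{-1/2})\big),O(1)\Big).$$

Apply Lemma 5. Its output is a unit vector, hence an isometry, and Lemma 2 prepares it. ∎

### 5. Quantum multilayer transformer

**Theorem 5.** *For regular inputs with $L$ layers and $0\le\beta\le R$, Problem 1 can be solved with $2^{O(L)}\alpha_s\log(1/\epsilon)$ queries.*

*Proof.* The family $(s_i)$ of columns of $S^\top$ lies in $\mathcal E(\alpha_s,O(1))$. As a block-diagonal matrix, it has norm $\max_i\|s_i\|\le R$. Lemma 4(b) gives

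$$(s_i)\in\mathcal E(O(1),O(\alpha_s)). \tag{5}$$

Suppose the tokens entering a layer lie in $\mathcal E(O(1),\tau)$. Then the scores $(\xi_{il})$ lie in $\mathcal E(O(1),O(\tau))$, and $|\xi_{il}|\le R^5$. By Lemma 4(a) and averaging over $\mathcal N_i$, the families

$$\frac1{|\mathcal N_i|}\sum_{l\in\mathcal N_i}e^{\xi_{il}}W_v^\top x_l\qquad\text{and}\qquad\frac1{|\mathcal N_i|}\sum_{l\in\mathcal N_i}e^{\xi_{il}}$$

also lie in $\mathcal E(O(1),O(\tau))$. The second takes values in a fixed positive interval, so Lemma 4(a) inverts it. Hence $(x_i+g_i)\in\mathcal E(O(1),O(\tau))$.

Lemma 5 now gives $(x_i')\in\mathcal E(C,O(\tau))$. The encoding factor returns to $C$ after every layer, so the cost grows by a fixed factor per layer. Select position $j$ and apply Lemma 2 once. ∎

### 6. Searching among attention scores

**Theorem 6.** *Let $K\in\mathbb R^{N\times d}$ have rows $k_i$ of norm at most 1, and let $q\in\mathbb R^d$ have norm at most 1. Suppose $K,q\in\mathcal E(\alpha,O(1))$ with $\alpha\ge1$, and put $x=Kq$. For known sets $\Theta_i\subseteq\mathbb R$ and $0<\delta\le1$, the following cases can be distinguished with bounded error:*

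- *Yes: $x_i\in\Theta_i$ for some $i$.*
- *No: $\mathrm{dist}(x_i,\Theta_i)\ge\delta$ for every $i$.*

*The number of queries is $\alpha N^{1/4}\delta^{-1}\,\mathrm{polylog}(2N/\delta)$.*

*Proof.* Set

$$\rho=N^{-1/2},\qquad r=\lceil7/\delta\rceil,\qquad m=\ell r,\qquad \Delta=\frac{\sqrt\rho}{22m},\qquad \eta=\frac\Delta{50}.$$

Choose an integer $\ell=O(\log(2N/\delta))$, and then $h$ with $1/h$ an integer, so that

$$\sqrt N\,\big(h+2^{-\ell}\sqrt{3m}\big)\le\eta. \tag{6}$$

Let $W=h\mathbb Z\cap[-m,m]$ and $\nu=(1-\rho)\delta_0+\rho\,\mathrm{Unif}(W)$, where $\delta_0$ is the point mass at 0. Write $\|\cdot\|_\nu$ and $\|\cdot\|_{\rm u}$ for the $L^2$ norms of $\nu$ and of the uniform distribution. We use the space $\mathcal F=L^2(\nu)^{\otimes N}$ and the unit vector

$$\Psi(w)=e^{i\langle w,x\rangle},\qquad w\in W^N.$$

*Step 1: preparing $\Psi$.* Under $\nu^{\otimes N}$, the coordinates of $w$ are independent, with mean zero and variance at most $\rho m^2$. Thus

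$$\mathbb E\|w\|^2\le N\rho m^2,\qquad \mathbb E\|K^\top w\|^2=\sum_i\mathbb E[w_i^2]\,\|k_i\|^2\le N\rho m^2.$$

Let $\Lambda=\lceil200m\sqrt{N\rho}\rceil$. By Markov's inequality, both norms are at most $\Lambda$ except with probability $1/20000$.

Fix $w$ with $\|w\|\le\Lambda$, and restrict the admissible inputs to those with $\|K^\top w\|\le\Lambda$. Lemma 4(b), applied separately to $K^\top w/\Lambda$ and to $q$, puts both in $\mathcal E(O(1),O(\alpha))$. Their inner product is $\langle w,x\rangle/\Lambda\in[-1,1]$.

By Lemmas 4(a) and 2, we can apply the phase $e^{i\langle w,x\rangle/\Lambda}$ with error $1/(100\Lambda)$. Repeating this $\Lambda$ times takes $O(\alpha\Lambda\log\Lambda)$ queries.

Run these circuits controlled on $w$, starting from the known state $1\in\mathcal F$. They are unitary on the exceptional $w$ as well. The result is therefore within $1/100+2/\sqrt{20000}<1/40$ of $\Psi$.

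*Step 2: constraints for one index.* Fix a set $\Theta$. Let $Z$ be a sum of $\ell$ independent uniform variables on $\{-r,\dots,r\}$, so that $Z\in W$. Its characteristic function $\varphi$ satisfies

$$|\varphi(u)|\ge1-m|u|\ge\tfrac12\qquad\text{for }|u|\le\tfrac1{2m},$$

$$|\varphi(u)|\le\big((2r+1)|\sin(u/2)|\big)^{-\ell}\le2^{-\ell}\qquad\text{for }\tfrac\delta2\le|u|\le2.$$

Let $Y$ be the set of points of $m^{-1}\mathbb Z\cap[-1,1]$ within $1/2m$ of $\Theta$. Then $|Y|\le3m$. For $t\in[-1,1]$ and $f\in L^2(\nu)$, define

$$(D_tf)(w)=\frac{f(w+h)-f(w)}h-itf(w),\qquad F_yf=\mathbb E\big[e^{-iZy}f(Z)\big],$$

with $(D_tf)(m)=0$. Put

$$A_tf=\big(\sqrt\rho\,D_tf,\ (F_yf)_{y\in Y}\big),$$

where the first component carries the norm $\|\cdot\|_{\rm u}$. Then $A_t=G-tQ$ for known matrices $G$ and $Q$. Since $\sqrt\rho\|f\|_{\rm u}\le\|f\|_\nu$, we have $\|Q\|\le1$.

Let $e_t(w)=e^{iwt}$. We have $|D_te_t|\le h$ and $F_ye_t=\varphi(t-y)$. By (6),

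$$\|A_te_t\|\le\eta/\sqrt N\qquad\text{if }\mathrm{dist}(t,\Theta)\ge\delta. \tag{7}$$

We claim, on the other hand, that

$$\|A_tf\|\ge\Delta\|f\|_\nu\quad\text{for all }f\qquad\text{if }t\in\Theta. \tag{8}$$

To prove this, let $g(w)=e^{-iwt}f(w)$. Since $|e^{iht}-1-iht|\le h^2/2$,

$$|g(w+h)-g(w)|\le h\big(|D_tf(w)|+\tfrac h2|f(w)|\big).$$

Sum over $w$, and use Cauchy–Schwarz and $h|W|\le3m$. For every $w$ this gives

$$|g(w)-g(0)|\le E:=\frac{3m}{\sqrt\rho}\Big(\|A_tf\|+\frac h2\|f\|_\nu\Big).$$

Choose $y\in Y$ with $|t-y|\le1/2m$. Then $|F_yf|\ge|f(0)|/2-E$. Consequently

$$\|f\|_\nu\le|f(0)|+E\le2\|A_tf\|+3E\le\frac{11m}{\sqrt\rho}\|A_tf\|+\frac{9mh}{2\sqrt\rho}\|f\|_\nu.$$

By (6), the last coefficient is at most $1/2$. This proves (8).

*Step 3: constraints for all indices.* Let $G_i,Q_i$ be the matrices of Step 2 for the set $\Theta_i$, acting on factor $i$ of $\mathcal F$. For $\psi\in\mathcal F$ and an auxiliary variable $\chi\in\mathbb C^d\otimes\mathcal F$, define

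$$\mathcal A(\psi,\chi)=\Big(\big(G_i\psi-Q_i(k_i^\top\otimes I)\chi\big)_{i\in[N]},\ \ \chi-q\otimes\psi\Big).$$

The only input-dependent blocks are $(\bigoplus_iQ_i)(K\otimes I)$ and $q\otimes I$. So the Hermitian dilation $\mathcal D=\left(\begin{smallmatrix}0&\mathcal A^\dagger\\\mathcal A&0\end{smallmatrix}\right)$ is a known matrix plus an element of $\mathcal E(4\alpha,O(1))$. Lemma 3 gives

$$\mathcal R=\eta(i\eta-\mathcal D)^{-1}\in\mathcal E(1,O(\alpha/\eta)).$$

For $u=(\Psi,0)$ we have

$$\|\mathcal R(u\oplus0)\|^2=u^\dagger\mathcal M^{-1}u,\qquad\text{where }\mathcal M=I+\mathcal A^\dagger\mathcal A/\eta^2.$$

In the No case, take $v=(\Psi,q\otimes\Psi)$. By (7), $\|\mathcal Av\|\le\eta$, so $v^\dagger\mathcal Mv\le3$. Since $u^\dagger v=1$, Cauchy–Schwarz gives $u^\dagger\mathcal M^{-1}u\ge1/3$.

In the Yes case, let $x_i\in\Theta_i$. Take any $(\psi,\chi)$ and put $\sigma=\|\mathcal A(\psi,\chi)\|$. Since $\|k_i\|\le1$,

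$$\|(G_i-x_iQ_i)\psi\|\le\|G_i\psi-Q_i(k_i^\top\otimes I)\chi\|+\|\chi-q\otimes\psi\|\le2\sigma.$$

By (8), $\|\psi\|\le2\sigma/\Delta$. Also $\|\chi\|\le\|\psi\|+\sigma$. Hence $\mathcal A^\dagger\mathcal A\succeq(\Delta/5)^2I$, and $u^\dagger\mathcal M^{-1}u\le1/100$.

*Step 4: the test.* Convert $\mathcal R$ to a circuit with small constant error by Lemma 2, and apply it to the state of Step 1. The norm $\|\mathcal R(u\oplus0)\|$ is at least $1/\sqrt3$ in the No case and at most $1/10$ in the Yes case. Since $\|\mathcal R\|\le1$, the preparation error changes it by at most $1/40$. The postselection probabilities are therefore separated by a constant, and $O(1)$ repetitions distinguish them.

The total number of queries is $O(\alpha\Lambda\log\Lambda+\alpha/\eta)$. Both $\Lambda$ and $1/\eta$ are $O(mN^{1/4})$. ∎

### 7. Quantum transformer at any temperature

**Lemma 6 (Softmax sampling).** *For a regular single-layer input and $\beta\ge1$, there is a circuit with $\beta\alpha_sN^{1/4}\mathrm{polylog}(N\beta/\epsilon)$ queries that outputs an index whose law is within total variation distance $O(\epsilon)$ of $(p_{ji})_i$.*

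*Proof.* Discard the rows outside $\mathcal N_j$, and assume $\mathcal N_j=[N]$. Put $K=SW_k/R^2$, $q=W_q^\top s_j/R^2$ and $B=R^4\beta$. The scores are $\xi_i=B(Kq)_i$.

Theorem 6 with $\delta=1/B$ gives a *test* with gap 1 on the scores. We use polylogarithmically many tests. After majority voting, we may assume that every test whose promise holds is answered correctly.

*A shift.* Test the sets $[t,\infty)$ for integers $t$. Binary search finds a $t$ that is answered Yes while $t+1$ is answered No. Then $t-1<\max_i\xi_i<t+1$. So $\mu=t+2$ satisfies

$$\max_i\xi_i+1\le\mu\le\max_i\xi_i+3.$$

*A coin.* Fix $i$ and a number $\theta$ with $|\theta|\le B+1$. Apply Lemma 4(b) to $k_i$ and $q$. This gives $\xi_i-\theta\in\mathcal E(B',O(\alpha_s))$, with the same $B'=O(B)$ for all $i$ and $\theta$.

Take the even polynomial $P$ of (F2) with $t=1/B'$ and error $\epsilon^2$. Define

$$a(s)=\tfrac14P(s/B')^2\quad\text{for }|s|\le1,\qquad a(s)=0\quad\text{otherwise}.$$

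By Lemmas 1(d) and 2, $\widetilde O(B\alpha_s)$ queries flip a coin whose bias is within $O(\epsilon^2)$ of $a(\xi_i-\theta)$. For $|\theta|>B+1$ this bias is zero, and no queries are needed.

*An ideal sampler.* Draw independent proposals $(i,\theta)$, where $i$ is uniform and $\mu-\theta$ is exponential with mean 1. Accept each with probability $a(\xi_i-\theta)$, and output the first accepted index. Since $\xi_i+1\le\mu$,

$$\Pr[\text{a proposal has index }i\text{ and is accepted}]=\frac{e^{\xi_i-\mu}}N\int_{-1}^1a(s)e^{-s}\,ds.$$

The integral is $\Theta(1)$ and does not depend on $i$. So the output law is exactly the softmax distribution, and each proposal is accepted with probability $\Omega(1/N)$.

Call a proposal *near* if $|\xi_i-\theta|<2$. This has probability at most $N^{-1}\sum_ie^{\xi_i-\mu+2}$. Accepted proposals are near, so a near proposal is accepted with probability $\Omega(1)$. Except with probability $\epsilon$, the first acceptance therefore occurs among the first $O(N\log(1/\epsilon))$ proposals, and among the first $O(\log(1/\epsilon))$ near ones.

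*Its implementation.* Draw $O(N\log(1/\epsilon))$ proposals, which takes no queries. To test a prefix of this list, assign to index $i$ the union of the intervals $[\theta-1,\theta+1]$ over its proposals in the prefix. If the whole list is answered No, stop.

Otherwise, binary search finds a $t$ such that the first $t$ proposals are answered Yes and the first $t-1$ are answered No. The first $t-1$ then have acceptance probability zero, and at least one of the first $t$ is near. Flip the coin for proposal $t$. If it accepts, output that index. If not, delete the first $t$ proposals and repeat.

Every round uses up a near proposal. We may thus stop after $O(\log(1/\epsilon))$ rounds, returning an arbitrary index on failure. The procedure agrees with the ideal sampler except with probability $O(\epsilon)$.

Finally, round the exponential variables to a sufficiently fine finite grid. Since $a$ is piecewise Lipschitz, this changes the probabilities above arbitrarily little, uniformly in $\xi$. Deferring all measurements gives a finite circuit. ∎

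**Theorem 7.** *For regular inputs with $L=1$ and any $\beta\ge1$, Problem 1 can be solved with $\beta\alpha_sN^{1/4}\mathrm{polylog}(N\beta/\epsilon)$ queries.*

*Proof.* Run Lemma 6 with error $c\epsilon$ for a small constant $c$, and let $T$ be its query count. It prepares a state

$$\phi=\sum_i\sqrt{\tilde p_i}\,|i\rangle|\mathrm{junk}_i\rangle,$$

and $\phi\in\mathcal E(1,O(T))$ by Lemma 1(d). Together with (5), this gives

$$\sum_i\tilde p_is_i=(\phi^\dagger\otimes I)\Big(\sum_i|i\rangle\langle i|\otimes I\otimes s_i\Big)\phi\ \in\ \mathcal E(O(1),O(T+\alpha_s)).$$

Multiply by $W_v^\top$ and add $s_j$. The result is within $O(c\epsilon)$ of $s_j+g_j$.

GELU is Lipschitz, and so is LN on vectors whose denominator is at least $1/2R$, with constants independent of $d$. For small $c$, both denominators therefore stay above $1/2R$, and the layer output moves by at most $\epsilon/2$. Lemmas 5 and 2 prepare this perturbed output with error $\epsilon/2$. ∎

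## D. Discussion for quantum advantages

Let $d\ge4$ and $\alpha_s\ge\sqrt N$. We use the following orthonormal vectors of mean zero, padded with zeros:

$$a=\tfrac1{\sqrt2}(1,-1,0,0),\qquad b=\tfrac1{\sqrt2}(0,0,1,-1),\qquad c=\tfrac12(1,1,-1,-1).$$

In both lower bounds the weights are known, and only queries to $S$ are counted.

### 1. Precision and depth

**Theorem 8.** *There is an absolute constant $\epsilon_0>0$ such that, for all $\epsilon\le\epsilon_0$, $L\ge1$ and $\beta\ge0$, Problem 1 on regular inputs requires $\Omega(2^L\alpha_s\log(1/\epsilon))$ queries.*

*Proof.* Let $s_j=(a+tb)/2$ with $|t|\le1$, and let $s_i=a/2$ for $i\ne j$. In every layer take zero attention weights, let $M_2$ have columns $b$ and $-b$, and let $M_1=M_2^\top$. These inputs are regular.

Since $\mathrm{GELU}(u)-\mathrm{GELU}(-u)=u$, each layer doubles the $b$ component relative to the $a$ component. The output is proportional to $a+2^Ltb$.

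Put $t=\alpha_s\sin\theta$. Then

$$S/\alpha_s=\tfrac12\,\mathbf 1a^\top/\alpha_s+\tfrac12\sin\theta\;e_jb^\top.$$

A linear combination of unitaries with one rotation by $\theta$ encodes this matrix for every real $\theta$. For a $T$-query algorithm, the probability $P(\theta)$ of finding the output in state $a$ is therefore a trigonometric polynomial of degree at most $2T$. It takes values in $[0,1]$ on the real line, so $|P(\theta)|\le e^{2T|\mathrm{Im}\,\theta|}$ by the maximum principle.

Let $A=2^L\alpha_s\ge2$, and define

$$g(u)=(1+u^2)\,P(\arcsin(u/A))-1.$$

On the disc $|u|\le3/2$ we have $|\arcsin(u/A)|\le2/A$. So $g$ is analytic there, with $|g|\le5e^{4T/A}$. Correctness of the algorithm gives $|g|\le2\epsilon$ on $[-1,1]$. However, $g(i)=-1$.

Let $\omega\in(0,1)$ be the harmonic measure of $[-1,1]$, seen from $i$, in the disc slit along that interval. It is an absolute constant. Subharmonicity of $\log|g|$, that is, the two-constant theorem [20], gives

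$$1\le(2\epsilon)^\omega\,(5e^{4T/A})^{1-\omega}.$$

Taking logarithms proves the claim. ∎

Theorems 4, 5 and 8 prove Theorems 1 and 3.

### 2. Sharp attention

**Theorem 9.** *Let $N$ be sufficiently large, $L=1$, $\beta\ge100\ln N$ and $\epsilon\le1/20$. Then Problem 1 on regular unmasked inputs requires $\Omega(\beta\alpha_sN^{1/4}/\log^3N)$ queries.*

*Proof.* *The inputs.* Put $\lambda=48\ln N/\beta\le1/2$ and $\gamma=2\lambda/\alpha_s$. For $x=(x_i)_{i\ne j}\in[-1,1]^{N-1}$, let

$$H_x=\sum_{i\ne j}x_i\big(|i\rangle\langle0|+|0\rangle\langle i|\big),\qquad \hat x=\frac{\sin(\gamma\|x\|)}{\gamma\|x\|}\,x.$$

The unitary $e^{-i\gamma H_x}$ has the vector $-i\gamma\hat x$ as a block. Since $\gamma\|x\|\le1$, the scalar factor in $\hat x$ lies in $[0.84,1]$. Take

$$s_j=\tfrac12\big(a+\tfrac\lambda2b+c\big),\qquad s_i=\tfrac12(a+\lambda\hat x_ib)\quad(i\ne j).$$

Then $S/\alpha_s$ equals $\frac14\gamma\hat xb^\top$ plus a known matrix of norm at most $3/4$. So one controlled use of $e^{-i\gamma H_x}$ gives an exact encoding of $S$ with factor $\alpha_s$.

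Let $W_q=aa^\top$, $W_k=ba^\top$, $W_v=cc^\top$ and $M_1=M_2=0$. These inputs are regular. The scores are $\xi_{jj}=6\ln N$ and $\xi_{ji}=12\hat x_i\ln N$. The output is proportional to

$$a+\tfrac\lambda2b+(1+p_{jj})c.$$

If all $x_i\le1/5$, then $p_{jj}\ge1-1/N$, and the probability of outcome $c$ exceeds $3/4$. If some $x_i\ge4/5$, then $p_{jj}\le N^{-2}$, and that probability is at most $1/2+o(1)$. A $T$-query algorithm for Problem 1 thus distinguishes these two cases with constant bias.

*The distributions.* Let $D=\lceil\log_2\log_2N\rceil$. On $\mathbb C^{D+1}$ define

$$J=\frac1{10}\sum_{l<D}\big(|l\rangle\langle l+1|+|l+1\rangle\langle l|\big),\qquad J'=J+\frac45|D\rangle\langle D|.$$

Then $\|J\|\le1/5$ and $\|J'\|\le1$, and the top eigenvalue of $J'$ is at least $4/5$. Its unit eigenvector $v$ is positive by the Perron–Frobenius theorem. The eigenvalue equation gives $v_{l+1}\le10v_l$, so

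$$v_0^2\ge\eta:=100^{-D}/2.$$

By repetition, we obtain a test with $T'=O(DT)$ queries. It accepts with probability at most $\eta/8$ in the first case and at least $1/2$ in the second. Defer its measurements.

Run this test with each number $x_i$ replaced by a copy $J_i$ of $J$, acting on its own hidden register initialized to $|0\rangle$. The $J_i$ commute, so this amounts to drawing the $x_i$ independently from the spectral measure of $J$ at $|0\rangle$. The test accepts with probability at most $\eta/8$. Call its final state $\Psi$.

If register $i$ uses $J'$ instead, the test accepts with probability at least $\eta/2$. Call that final state $\Psi^{(i)}$. Then

$$\|\Psi^{(i)}-\Psi\|^2\ge\big(\sqrt{\eta/2}-\sqrt{\eta/8}\big)^2=\eta/8. \tag{9}$$

*Progress.* In the unmodified run, the queries are evolutions under

$$H=Z\otimes\sum_iJ_i\otimes\big(|i\rangle\langle0|+|0\rangle\langle i|\big),$$

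where $Z$ has eigenvalues in $\{0,\pm1\}$ and accounts for controls and inverses. The total evolution time is at most $t=\max(1,\gamma T')$. No other gate touches the hidden registers.

Let $P_l^{(i)}$ project register $i$ onto levels $l$ and above, and put $N_l=\sum_iP_l^{(i)}$. Let $r_l$ be the largest expectation of $N_l$ during the unmodified run. The commutator $C_i=[J_i,P_{l+1}^{(i)}]$ is anti-Hermitian and satisfies $C_i^\dagger C_i\preceq P_l^{(i)}/100$. With $Y=\sum_iC_i\otimes|i\rangle\langle0|$, we have

$$[H,N_{l+1}]=Z\otimes(Y-Y^\dagger),\qquad Y^\dagger Y\preceq N_l/100.$$

So the expectation of $N_{l+1}$ starts at zero and changes at rate at most $\sqrt{r_l}/5$. In particular, $r_{l+1}\le t\sqrt{r_l}$. From $r_0\le N$, induction gives $r_l\le t^2N^{2^{-l}}$. Hence $r_D\le2t^2$.

The modified Hamiltonian differs from $H$ only on level $D$ of register $i$, and by at most 1 in norm. Duhamel's formula gives

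$$\|\Psi^{(i)}-\Psi\|\le\int\|P_D^{(i)}\Psi_s\|\,ds,$$

where $\Psi_s$ is the unmodified state at evolution time $s$. Square this, sum over $i$, and apply Cauchy–Schwarz and (9):

$$(N-1)\,\eta/8\le t^2r_D\le2t^4.$$

Since $\eta=\Omega(\log^{-7}N)$, we obtain $\gamma T'=\Omega(N^{1/4}\log^{-7/4}N)$. Substituting $\gamma=96\ln N/(\beta\alpha_s)$ and $T'=O(T\log\log N)$ proves the claim. ∎

Theorems 7 and 9 prove Theorem 2. Taking $j=N$ gives the same lower bound under a causal mask.

**Remark 2 (Classical algorithms).** In the token family of Theorem 9, take $\hat x\in\{-1,1\}^{N-1}$. The output reveals whether some $\hat x_i$ equals 1. The magnitudes $|S_{il}|$ do not depend on $\hat x$, so sampling by squared magnitudes gives no information. Each entry query reveals at most one bit of $\hat x$. A classical algorithm with sample and query access must therefore compute an OR of $N-1$ bits, and needs $\Omega(N)$ queries.
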